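# Polynomial Lower Bounds on Agent Influence in Pull-Based Event-triggered Consensus with Undirected Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pull-based event-triggered control achieves consensus without conserving the average of the states. The weight of an agent's initial state in the agreed value therefore depends on the triggering times, and this paper asks how small it can become. The agents are only assumed to respect a relative triggering threshold $c<1$, up to an integrable additive tolerance. It is proved that on every connected undirected graph with $m$ agents and arbitrary link weights, each agent keeps a weight of at least $m^{-\gamma}$, where $\gamma$ depends only on $c$. The bound available from earlier work is exponentially small in $m$. The result extends to directed graphs with a spanning tree whose root component satisfies detailed balance. Worst-case schedules are then constructed, in which the tolerance is positive and agents may trigger early. Over all such schedules, the best exponent lies between $r=(1+c)/(1-c)$ and a constant multiple of $r$, and its ratio to $r$ tends to one both as $c\to0$ and as $c\to1$. On balanced directed graphs, such schedules can make a weight exponentially small.

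## I. Introduction

In the consensus problem, $m$ agents move towards the states of their neighbours until all of them agree. The standard model is
$$\dot x(t)=-Lx(t),\tag{1}$$
where $L$ is a weighted Laplacian matrix. On a connected undirected graph the agreed value is the initial average, so each agent contributes with weight $1/m$ [1].

Event-triggered control replaces the continuous feedback in (1) by piecewise constant inputs. In [2] and [3], each agent broadcasts its state at its own triggering times, and the average is still conserved on undirected and on balanced graphs. In [4], the authors let each agent sample one combined measurement of its whole neighbourhood. In [5], Yi, Lu and Chen call this feedback *pull-based* and prove consensus on directed graphs with a spanning tree. With $q=-Lx$, their system is
$$\dot x_i(t)=u_i(t),\qquad u_i(t)=q_i(t^i_k),\quad t\in[t^i_k,t^i_{k+1}),\tag{2}$$
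where $0=t^i_1<t^i_2<\cdots$ are the triggering times of agent $i$. They use a relative threshold [5, Corollary 2] or a decaying absolute threshold [5, Theorem 3]. Both are covered by
$$|u_i(t)-q_i(t)|\le c\,|q_i(t)|+\beta(t),\tag{3}$$
where $0<c<1$ and $\beta\ge0$ is continuous and integrable. Throughout, $r=(1+c)/(1-c)$.

Neighbours in (2) sample at different moments, so the average is no longer conserved. Up to an error $\int_0^\infty\beta$, the agents agree on $\sum_i\nu_ix_i(0)$, where the probability vector $\nu$ depends on the triggering times. This raises the question studied here: *can the timing of the triggers all but erase an agent from the outcome?*

The best general estimate we know of comes from cut-balanced systems. In [6], Hendrickx and Tsitsiklis show that a geometrically weighted sum of the sorted states is monotone. On undirected or balanced graphs, their function gives
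$$\nu_i\ge\frac{r-1}{r^m-1}.\tag{4}$$
In [7], positive lower bounds on the weights are also derived from cut-balance. In [8], the consensus value of a discrete-time system with uncertain agent gains is bounded by the values for constant gains, under an additional sign condition along the trajectory. A related problem is to control a martingale so that it hits or misses a target at a deadline. Power laws for that problem are obtained on the line in [9] and in Euclidean space in [10], by arguments that use the geometry of those spaces.

Relative to these works, this paper makes three contributions.

(i) In place of the exponential bound (4), we prove $\nu_i\ge m^{-\gamma}$ on all connected undirected graphs and for every $c<1$. The exponent does not depend on the degrees, the link weights or the spectrum.

(ii) We show that pull-based schedules obeying (3) with $\beta>0$ can do almost as much harm as arbitrary time-varying gains in $[1-c,1+c]$. For these schedules, this determines the best exponent within a constant factor for every $c$, and asymptotically as $c\to0$ and as $c\to1$.

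(iii) For the same schedules, we show that exponential decay as in (4) does occur on balanced directed graphs.

Section II defines the weights. Section III proves the lower bound. Section IV constructs the worst-case schedules, and Section V applies them to two examples. Section VI concludes.

## II. Preliminaries

**Notation.** The all-ones vector is $\mathbf 1$, and $\mathbf 1_o$ is the indicator vector of agent $o$. Inequalities, products, powers and absolute values of vectors are taken entrywise.

For a weighted directed graph $\mathcal G$ with adjacency matrix $\mathcal A=(a_{ij})$, we have $a_{ij}>0$ when agent $i$ listens to agent $j$, and $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. If $\mathcal G$ is strongly connected, there is a unique positive probability vector $\xi$ with $\xi^\top L=0$. The graph is *balanced* if $\xi=\mathbf 1/m$.

**Definition 1.** A strongly connected graph is *detailed-balanced* if $\xi_ia_{ij}=\xi_ja_{ji}$ for all $i,j$.

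Connected undirected graphs are both balanced and detailed-balanced.

**Definition 2.** A schedule of triggering times is *admissible* if (3) holds for all $i$ and $t$, and every bounded interval contains finitely many triggers.

Thus an agent may trigger before it has to. If $\beta>0$, triggering exactly when (3) becomes an equality is admissible, by the argument of [5]. Indeed, on a bounded interval $q_i$ is Lipschitz, and it must move by at least $\min\beta$ between two triggers.

Given an admissible schedule, let $\theta_i(t)$ be the point of $[1-c,1+c]$ nearest to $u_i(t)/q_i(t)$, with $\theta_i(t)=1$ if $q_i(t)=0$. With $\Theta=\mathrm{diag}(\theta_i)$, we get
$$\dot x=-\Theta(t)Lx+d(t),\qquad |d_i(t)|\le\beta(t).\tag{5}$$
We call the $\theta_i$ *gains*. Let $\Phi(t,s)$ be the transition matrix of $\dot z=-\Theta Lz$. It is a stochastic matrix. In particular the *comparison principle* holds: a function with $\dot y\le-\Theta Ly$ that starts below a solution stays below it.

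**Lemma 1.** Suppose that $\mathcal G$ has a spanning tree and the gains are measurable with values in $[1-c,1+c]$. Then $\Phi(t,s)\to\mathbf 1\nu(s)^\top$ as $t\to\infty$, where $\nu(s)$ is a probability vector. System (5) reaches a consensus value $x_\infty$, and
$$|x_\infty-\nu(s)^\top x(s)|\le\int_s^\infty\beta.\tag{6}$$

**Proof.** Put $b=\max_iL_{ii}$. Entrywise, $-\Theta L\ge(1-c)\mathcal A-2bI$, so $\Phi(t+1,t)\ge e^{-2b}\exp((1-c)\mathcal A)$. The column of a root in the last matrix is positive. Each unit of time therefore shrinks $\max z-\min z$ by a fixed factor, which gives the limit. Variation of constants gives (6). ∎

We call $\nu=\nu(0)$ the vector of *consensus weights*. For constant gains on a strongly connected graph, $\nu_i$ is proportional to $\xi_i/\theta_i$, so $\nu_i\ge\xi_i/r$. Any larger loss comes from the variation of the gains in time.

## III. Consensus weights under pull-based event-triggered principles

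**Firstly**, let $\mathcal G$ be strongly connected and detailed-balanced, with $m\ge2$. Change the unit of time so that the gains lie in $[1,r]$. Fix an agent $o$, put $\pi_i=\xi_i/\xi_o$, and define
$$\langle f,h\rangle=\sum_i\pi_if_ih_i,\qquad \mathcal E(f,h)=\langle f,Lh\rangle=\tfrac12\sum_{i,j}\pi_ia_{ij}(f_i-f_j)(h_i-h_j).$$
Write $\|f\|^2=\langle f,f\rangle$ and $\mathcal E(f)=\mathcal E(f,f)$. In this section, constants in $O(\cdot)$ are absolute.

Let $z(t)=\Phi(t,0)\mathbf 1_o$, so that $0\le z\le\mathbf 1$ and $z(t)\to\nu_o\mathbf 1$. Call a vector $\varphi\ge0$ *reached* if $z(t)\ge\varphi$ for some $t$. Our aim is to reach as large a multiple of $\mathbf 1$ as possible. Two tools will be used repeatedly.

**Lemma 2.** Suppose $v(t)\ge0$ and the scalar $\lambda(t)\ge0$ satisfy $\lambda v-Lv\ge\max(0,\dot v)$ for $t\ge t_1$. If $z(s)\ge v(t_1)$, then
$$z(s+t-t_1)\ge\exp\Big(-r\int_{t_1}^t\lambda\Big)v(t),\qquad t\ge t_1.$$

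**Proof.** We have $-\Theta Lv=\Theta(\lambda v-Lv)-\lambda\Theta v\ge\dot v-r\lambda v$. Apply the comparison principle. ∎

**Lemma 3.** For $f\ge0$ and $\lambda>0$, there is $\phi$ with $0\le\phi\le f$, $L\phi\le\lambda\phi$ and
$$\lambda(\|f\|^2-\|\phi\|^2)+\mathcal E(\phi)\le\mathcal E(f).$$

**Proof.** Maximize $\lambda\|\phi\|^2-\mathcal E(\phi)$ over $0\le\phi\le f$. Comparing with $f$ gives the displayed inequality. If $\phi_i>0$, this coordinate can be lowered, so the partial derivative $2\pi_i(\lambda\phi-L\phi)_i$ is nonnegative. If $\phi_i=0$, then $(L\phi)_i\le0$. ∎

Next we measure how much of the network is close to $o$ on a given time scale. Let $F_i(t)$ be the probability that the Markov chain with generator $-L$, started at $i$, visits $o$ by time $t$. Put $M(t)=\langle F(t),\mathbf 1\rangle$. Then $F(0)=\mathbf 1_o$, $F_o=1$, and $\dot F_i=-(LF)_i\ge0$ for $i\ne o$. Since $\langle LF,\mathbf 1\rangle=0$,
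$$LF=-\dot F+M'\mathbf 1_o.\tag{7}$$
Hence $M'=\sum_ja_{oj}(1-F_j)$ is nonincreasing. So $M$ is concave, and it increases from $1$ to $1/\xi_o$.

For $\rho\ge0$, define the smoothed quantities
$$\psi^\rho=\int_0^\infty e^{-s}F(\rho s)\,ds,\qquad K(\rho)=\langle\psi^\rho,\mathbf 1\rangle,\qquad \varepsilon(\rho)=\frac{\rho K'(\rho)}{K(\rho)}.$$
The function $K$ is also concave and increases from $1$ to $1/\xi_o$. Since $\rho K'(\rho)\le2(K(\rho)-K(\rho/2))$, the growth rate $\varepsilon(\rho)$ tends to zero as $\rho\to0$ and as $\rho\to\infty$.

For $\rho>0$ we have $0<\psi^\rho\le\mathbf 1$ and $\psi^\rho_o=1$. By (7), $(\rho L+I)\psi^\rho$ vanishes off $o$. Pairing with $\mathbf 1$ shows that its value at $o$ is $K(\rho)$. Thus
$$\rho\,\mathcal E(\psi^\rho,f)+\langle\psi^\rho,f\rangle=K(\rho)f_o\qquad\text{for all }f.\tag{8}$$
In particular $K=\rho\mathcal E(\psi^\rho)+\|\psi^\rho\|^2$. Differentiating this, and using (8) with $f=\partial_\rho\psi^\rho$, gives $K'=\mathcal E(\psi^\rho)$. Therefore
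$$\rho\,\mathcal E(\psi^\rho)=\varepsilon K,\qquad\|\psi^\rho\|^2=(1-\varepsilon)K.\tag{9}$$

We also have, at every $\rho$,
$$K\le M\le(1+3\varepsilon)K,\qquad \rho M'\le4\varepsilon M.\tag{10}$$
The first inequality is Jensen's. For the others, write
$$K=1+\int_0^\infty e^{-t/\rho}M'(t)\,dt,\qquad \rho K'=\int_0^\infty\frac t\rho\,e^{-t/\rho}M'(t)\,dt.$$
These give $M-K\le\int_0^\rho(t/\rho)M'(t)\,dt\le3\rho K'$ and $\rho K'\ge(1-2/e)\rho M'$.

Let $\ell(\rho)\in(0,1]$ be the supremum of the numbers $\ell$ for which $\ell F(\rho)$ is reached. Then $\ell(0)=1$ and $\nu_o\ge\ell(\rho)\min_iF_i(\rho)$. We will show that $\ell$ loses only a power of what $K$ gains.

The first estimate treats scales on which $K$ grows slowly. There can be arbitrarily many of these, so the estimate must not pay for their number.

**Lemma 4.** Suppose $0\le\rho_1\le\rho_2$ and $\varepsilon\le\delta\le1/8$ on $[\rho_1,\rho_2]$. Then
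$$\log\frac{\ell(\rho_1)}{\ell(\rho_2)}\le(1+8\delta)\,r\log\frac{K(\rho_2)}{K(\rho_1)}+8r\big(\varepsilon(\rho_1)+\varepsilon(\rho_2)\big).$$

**Proof.** Put
$$\lambda(t)=\frac{M'}{M-tM'},\qquad G(t)=tF(t)-\int_0^tF,\qquad v=F+\lambda G.$$
By concavity, $M-tM'\ge1$ and $\lambda$ is nonincreasing. Also $0\le G\le tF$. From (7),
$$LG=F-t\dot F-(M-tM')\mathbf 1_o.$$
It follows that
$$\lambda v-Lv=(1+\lambda t)\dot F+\lambda^2G,\qquad\dot v=(1+\lambda t)\dot F+\dot\lambda G.$$
So Lemma 2 applies to positive multiples of $v$.

By (10), on $[\rho_1,\rho_2]$ we have $F\le v\le(1+\lambda t)F\le F/(1-4\varepsilon)$ and $\lambda\le(1+8\delta)M'/M$. Hence
$$\ell(\rho_2)\ge\ell(\rho_1)\,(1-4\varepsilon(\rho_1))\,\big(M(\rho_1)/M(\rho_2)\big)^{(1+8\delta)r}.$$
Replacing $M$ by $K$ through (10) finishes the proof. ∎

The second estimate crosses a stretch of rapid growth, at a small price per scale. It uses three classical devices: the ground-state transform, Moser's powers below one [11], and slicing by levels as in [12]. The plan of spreading a lower bound over larger and larger sets goes back to growth lemmas such as those of [13].

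**Lemma 5.** There are absolute constants $\delta_0,C_1>0$ with the following property. Let $0<\delta\le\delta_0$ and $N=1+C_1\delta+\delta^{-20}\sqrt{r-1}$. If $0<\rho_1<\rho_2$ and $\varepsilon(\rho_1),\varepsilon(\rho_2)\le\delta^{12}$, then
$$\log\frac{\ell(\rho_1)}{\ell(\rho_2)}\le N\log\frac{K(\rho_2)}{K(\rho_1)}+O(\delta^{13})N\log\frac{\rho_2}{\rho_1}+O(\delta^2)(N+r).$$

**Proof.** Rescale $L$ and time together so that $\rho_2=1$. Write $\psi,K,\varepsilon$ for the values at $\rho_2$. Define
$$\mathcal D(f,h)=\tfrac12\sum_{i,j}\pi_ia_{ij}\psi_i\psi_j(f_i-f_j)(h_i-h_j),\qquad\mathcal D(h)=\mathcal D(h,h).$$
Expanding gives $\mathcal D(f,h)=\mathcal E(\psi f,\psi h)-\mathcal E(\psi,\psi fh)$. By (8),
$$\mathcal D(f,h)=\mathcal E(\psi f,\psi h)+\langle\psi f,\psi h\rangle-Kf_oh_o.\tag{11}$$
Applied to $h-h_o\mathbf 1$, this shows $\mathcal E(\psi h-h_o\psi)\le\mathcal D(h)$. With (9), we get
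$$\mathcal E(\psi h)\le2\varepsilon Kh_o^2+2\mathcal D(h).\tag{12}$$
Similarly, (8) and the Cauchy–Schwarz inequality give $Kh_o\le\varepsilon Kh_o+\sqrt{\varepsilon K\mathcal D(h)}+\sqrt K\|\psi h\|$, that is,
$$(1-\varepsilon)\sqrt K\,h_o\le\|\psi h\|+\sqrt{\varepsilon\mathcal D(h)}.\tag{13}$$

For a vector $\varphi\ge0$, define $\chi\ge0$ by $\varphi=\psi\chi^{2N}$, and put
$$Z=Z(\varphi)=\|\psi\chi\|^2,\qquad D=\mathcal D(\chi).$$
We will make $D/Z$ small while losing little of $Z$.

*Step 1: the initial vector.* Fix $0<\ell<\ell(\rho_1)$ and let $f=\max(2\psi^{\rho_1}-\mathbf 1,0)$. Since $\psi^{\rho_1}\le(1-1/e)F(\rho_1)+\mathbf 1/e$, we have $f\le F(\rho_1)$. Also $f\le\psi^{\rho_1}\le\psi$. So $\varphi=\ell\psi(f/\psi)^{2N}\le\ell f$ is reached.

By (9),
$$\|\psi^{\rho_1}-f\|^2\le\langle\psi^{\rho_1},\mathbf 1-\psi^{\rho_1}\rangle\le\delta^{12}K(\rho_1),\qquad\mathcal E(f)\le4\delta^{12}K(\rho_1)/\rho_1.$$
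Together with (9) and (11), this gives
$$Z=\ell^{1/N}\|f\|^2\ge(1-O(\delta^6))\,\ell^{1/N}K(\rho_1),\qquad D\le(2/\rho_1)Z.$$

*Step 2: trimming.* Suppose $\varphi\ne0$ is reached and $D\le\sigma Z$, where $\sigma\ge\delta^{10}$. Put $\eta=\delta^{13}$ and $\lambda=\sigma/\eta^3$. We construct $0\le\varphi'\le\varphi$ with $L\varphi'\le\lambda\varphi'$ and $Z(\varphi')\ge(1-O(\eta))Z$.

Let $b_k=(1+\eta)^k$ for $k\in\mathbb Z$. Let $h^k$ equal $0$ where $\chi\le b_{k-1}$, equal $1$ where $\chi\ge b_k$, and be affine in $\chi$ in between. Then $\chi=\sum_k\eta b_{k-1}h^k$, and each term is a nonnegative nondecreasing function of $\chi$. Hence (12) and (13) give
$$\sum_kb_{k-1}^2\mathcal E(\psi h^k)\le\frac{2\varepsilon K\chi_o^2+2D}{\eta^2}=O(\sigma/\eta^2)Z.$$

Let $\phi^k\le\psi h^k$ be given by Lemma 3, and set $\varphi'=\sup_kb_{k-1}^{2N}\phi^k$. Then $\varphi'\le\varphi$. The inequality $L\phi\le\lambda\phi$ passes to suprema, because the off-diagonal entries of $L$ are nonpositive.

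On the set $\{b_k\le\chi<b_{k+1}\}$ we have $h^k=1$. Since $\phi^k\le\psi$, we also have $\psi^2(\varphi'/\psi)^{1/N}\ge b_{k-1}^2(\phi^k)^2$ there. Summing over these sets and using Lemma 3,
$$Z(\varphi')\ge\frac Z{(1+\eta)^4}-\sum_kb_{k-1}^2\big(\|\psi h^k\|^2-\|\phi^k\|^2\big)\ge(1-O(\eta))Z.$$

*Step 3: spreading.* Lemma 2 applies to $v=e^{\lambda t}e^{-tL}\varphi'$, because $\dot v=\lambda v-Lv\ge0$. So all the vectors
$$\varphi(t)=e^{-(r-1)\lambda t}e^{-tL}\varphi'$$
are reached. They are positive for $t>0$. Now let $\chi,Z,D$ refer to $\varphi(t)$, and put $p=1/N$ and $y=\varphi(t)/\psi$. By (11),
$$N\dot Z=-\mathcal D(y^{p-1},y)-(r-1)\lambda Z-(K\chi_o^2-Z).$$
For $a>b>0$, the Cauchy–Schwarz inequality gives
$$(b^{p-1}-a^{p-1})(a-b)=(1-p)\int_b^as^{p-2}ds\int_b^ads\ge4N(N-1)\,(a^{p/2}-b^{p/2})^2.$$
Hence
$$-\mathcal D(y^{p-1},y)\ge4N(N-1)D\ge4\big(C_1\delta+\delta^{-40}(r-1)\big)D.$$

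As long as $D>\sigma Z/2$, we have $\lambda Z\le2\delta^{-39}D$ and $\varepsilon Z\le2\delta^2D$. By (13),
$$K\chi_o^2-Z\le O\big(\varepsilon Z+\sqrt{\varepsilon ZD}+\varepsilon D\big)\le O(\delta)D.$$
For a large enough absolute constant $C_1$, it follows that $N\dot Z\ge\delta D\ge\delta\sigma Z/2$. But $Z$ is bounded, since reached vectors are at most $\mathbf 1$. So $D\le\sigma Z/2$ holds at some first time, and $Z$ has not decreased by then.

Steps 2 and 3 thus halve $\sigma$ at the cost of a factor $1-O(\delta^{13})$ in $Z$. Start from $\sigma=2/\rho_1$. After $O(\log(1/\rho_1)+\log(1/\delta))$ rounds we obtain a reached vector $\varphi$ with
$$D\le\delta^{10}Z,\qquad\log Z\ge\frac{\log\ell}N+\log K(\rho_1)-O(\delta^{13})\log\frac1{\rho_1}-O(\delta^2).\tag{14}$$

*Step 4: returning to agent $o$.* By (11) and (14), $K\chi_o^2\ge Z-D\ge(1-\delta^{10})Z$. Let $h$ equal $0$ where $\chi\le(1-\delta^2)\chi_o$, equal $1$ where $\chi\ge\chi_o$, and be affine in $\chi$ in between. Then $\mathcal D(h)\le D/(\delta^4\chi_o^2)=O(\delta^6)K$, so (12) gives $\mathcal E(\psi h)=O(\delta^6)K$.

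Apply Lemma 3 to $\psi h$ with $\lambda=\delta^2$, obtaining $\phi$. It gives
$$\|\psi h-\phi\|^2\le\|\psi h\|^2-\|\phi\|^2=O(\delta^4)K,\qquad\mathcal E(\psi h-\phi)\le4\mathcal E(\psi h).$$
Since $\mathcal D\ge0$, (11) implies $Kf_o^2\le\mathcal E(f)+\|f\|^2$ for every $f$. Taking $f=\psi h-\phi$ yields $\phi_o\ge1-O(\delta^2)$.

The vector $((1-\delta^2)\chi_o)^{2N}\phi$ lies below $\varphi$, so it is reached. Use it as a constant $v$ in Lemma 2. On some interval $[s,s+1]$ we then have
$$z_o\ge\ell':=e^{-r\delta^2}\big((1-\delta^2)\chi_o\big)^{2N}\phi_o.$$
For $i\ne o$ we have $\dot F_i=-(LF)_i\le-\theta_i(LF)_i$. Comparison on the agents other than $o$, with $z_o$ as boundary data, gives $z(s+1)\ge\ell'F(1)$. Thus
$$\log\ell(\rho_2)\ge\log\ell'\ge N\log(Z/K)-O(\delta^2)(N+r).$$
Insert (14) and let $\ell\uparrow\ell(\rho_1)$. ∎

Combining the two estimates, we obtain the main result.

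**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose that $\mathcal G$ is strongly connected and detailed-balanced, and that $0<c<1$. For all measurable gains in $[1-c,1+c]$, and in particular for every admissible schedule,
$$\nu_i\ge\xi_i^{\gamma}\quad\text{for all }i,\qquad\text{where}\quad\gamma=\inf_{0<\delta\le1}\Big\{(1+\delta)r+C\delta^{-20}\sqrt{r-1}\Big\}.\tag{15}$$

**Proof.** Let $\delta$ be smaller than a suitable absolute constant. Call a connected component $(\rho_1,\rho_2)$ of $\{\varepsilon>\delta^{12}\}$ *active* if $\varepsilon>\delta$ somewhere in it. Its endpoints are positive and finite, and $\varepsilon=\delta^{12}$ at both. Put
$$J=\log\frac{K(\rho_2)}{K(\rho_1)}=\int_{\rho_1}^{\rho_2}\varepsilon(\rho)\frac{d\rho}\rho\ge\delta^{12}\log\frac{\rho_2}{\rho_1}.$$
The ratio $\varepsilon(\rho)/\rho=K'/K$ is nonincreasing. So $\varepsilon(\rho)>\delta$ forces $\varepsilon>\delta/2$ on $[\rho/2,\rho]$, and hence $J\ge\delta/3$. In particular there are finitely many active intervals. By Lemma 5, $\log\ell$ drops across each of them by at most $(1+O(\delta))\max(N,r)J$.

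On the complementary intervals $\varepsilon\le\delta$, and Lemma 4 applies. Its endpoint terms vanish at $0$ and at $\infty$. At the two ends of an active interval they total $O(r\delta^{12})=O(\delta)rJ$.

Add all these estimates. Since $K$ runs from $1$ to $1/\xi_o$ and $F(\rho)\to\mathbf 1$,
$$\log\frac1{\nu_o}\le(1+O(\delta))\max(N,r)\log\frac1{\xi_o}.$$
The coefficient is at most $(1+O(\delta))r+2\delta^{-20}\sqrt{r-1}$. Replacing $\delta$ by a small absolute multiple of $\delta$ gives (15). ∎

**Corollary 1.** Suppose that $\mathcal G$ is connected and undirected, and let $x_{\min}=\min_ix_i(0)$. Every admissible schedule satisfies $\nu_i\ge m^{-\gamma}$ for all $i$, and
$$x_\infty\ge x_{\min}+m^{-\gamma}\sum_i\big(x_i(0)-x_{\min}\big)-\int_0^\infty\beta.$$
The mirror inequality holds for the largest initial state.

This follows from (6) and (15).

**Remark 1.** It matters that a pull-based agent samples all its neighbours at once, because this produces one gain per agent in (5). Suppose instead that each link had its own gain. On an undirected path, the constant gains $1+c$ in one direction and $1-c$ in the other make $\nu$ geometric with ratio $r$, and (4) is attained.

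**Secondly**, let $L$ be reducible, and suppose $\mathcal G$ has a spanning tree. Its roots form a strongly connected component that listens to no other agent. This component evolves on its own, and by Lemma 1 everyone converges to its limit. Thus we have the following.

**Corollary 2.** Suppose that $\mathcal G$ has a spanning tree and its root component is detailed-balanced with vector $\xi$. Under every admissible schedule, $\nu_i\ge\xi_i^\gamma$ for every root $i$, and all other agents have weight zero.

## IV. Worst-case triggering schedules

Pull-based agents cannot choose their gains: the gain of an agent returns to one whenever it triggers. In this section we show that a tightly coupled group of agents can nevertheless behave like one agent with an extreme gain.

Fix $n\ge2$ and put $c_n=c(n-1)/(n+1)$. Given a strongly connected graph $\mathcal G$ and $\Lambda>0$, form $\mathcal G_{n,\Lambda}$ as follows. Replace each agent by a group of $n$ members, joined in an undirected path with link weights $\Lambda$. Let every member of group $i$ listen to every member of group $j$ with weight $a_{ij}/n$. The new graph is undirected if $\mathcal G$ is, and balanced if $\mathcal G$ is.

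Let $\bar x$ be the vector of group means, and put $\bar q=-L\bar x$, where $L$ is the Laplacian of $\mathcal G$. Within group $i$, write $x,u,q\in\mathbb R^n$ for the states, inputs and measurements, and put $y=q-\bar q_i\mathbf 1$. Let $P$ be the Laplacian of the unweighted path and $Q=I-\mathbf 1\mathbf 1^\top/n$. Then
$$y=-(\Lambda P+L_{ii}Q)x,\qquad\dot y=-(\Lambda P+L_{ii}Q)u.\tag{16}$$

**Theorem 2.** Suppose that $\beta>0$, that $\mathcal G$ is strongly connected, and that some gains in $[1-c_n,1+c_n]$ give agent $o$ the weight $\nu_o$. For every $\zeta>0$ there are $\Lambda$, an initial state and an admissible schedule on $\mathcal G_{n,\Lambda}$ for which the group of $o$ has total weight at most $\nu_o+\zeta$.

**Proof.** It suffices to obtain $\nu_o+5\zeta$. Replacing $\beta$ by a smaller positive function, assume $\int_0^\infty\beta\le\zeta$.

*The reference trajectory.* Let $\dot Y=-LY+c_n|LY|$ with $Y(0)=-\mathbf 1_o$. Comparison with the given gains shows that $Y(T)>-(\nu_o+\zeta)\mathbf 1$ for some $T>0$. Choose a small $h>0$, and then a small step $\Delta$ dividing $T$. Define
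$$Y^0=-\mathbf 1_o,\qquad g^j=-LY^j,\qquad Y^{j+1}=Y^j+\Delta\,(g^j+c_n|g^j|+h\mathbf 1).$$
By convergence of Euler's method, we can arrange $Y^{T/\Delta}>-(\nu_o+2\zeta)\mathbf 1$ and $|g^{j+1}-g^j|\le h\mathbf 1$. These data are now fixed, and $o(1)$ refers to $\Lambda\to\infty$.

*The schedule.* Put
$$E(\alpha)=\Big(\alpha,-\frac\alpha{n-1},\dots,-\frac\alpha{n-1}\Big)^\top,$$
and let $E^*(\alpha)$ be the same vector in reverse order. We arrange that at each time $j\Delta\le T$,
$$\bar x=Y^j+o(1),\qquad y=E(h)+o(1)\ \text{ in every group}.\tag{17}$$
By (16), the initial state can be chosen so that this holds for $j=0$.

Assume (17) for some $j<T/\Delta$. Consider group $i$ and write $g=g_i^j$. Choose levels
$$h=\alpha_1<\dots<\alpha_S=c_n|g|+h$$
with gaps at most $h$, and set $\alpha_0=-h/(n-1)$ and $\alpha_{S+1}=h$. At time $j\Delta$, members $2,\dots,n$ trigger. The group then runs stages $s=1,\dots,S$. Stage $s$ will begin with $y=E(\alpha_s)+o(1)$ and with members $2,\dots,n$ holding the input $g+\alpha_{s-1}+o(1)$.

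Let $w$ solve $-Pw=E(\alpha_{s+1})-E^*(\alpha_s)$ with $w_1=0$. This is possible because the right side sums to zero. Put $\tau=\Lambda^{-1/2}$ if $s<S$, and $\tau=\Delta$ if $s=S$. The stage is as follows.

1. Member $1$ triggers. Call its new input $v$.
2. For $l=2,\dots,n$ in turn, member $l$ triggers when $q_l$ reaches $v+w_l/(\Lambda\tau)$.
3. The group waits for a time $\tau$ if $s<S$, and until $(j+1)\Delta$ if $s=S$.

All inputs are bounded independently of $\Lambda$, so $\bar q_i=g+o(1)$ during any time $o(1)$ after $j\Delta$. In particular $v=g+\alpha_s+o(1)$.

Suppose members $1,\dots,l$ have triggered in this stage, with $l<n$. By (16), $y_l$ falls and $y_{l+1}$ rises at the rate $\Lambda(\alpha_s-\alpha_{s-1}+o(1))$, while the other entries move at rate $o(\Lambda)$. Within a time of order $1/\Lambda$ these two entries exchange values, up to $o(1)$, and member $l+1$ triggers. So item 2 ends with $y=E^*(\alpha_s)+o(1)$.

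During the wait, $u=v\mathbf 1+w/(\Lambda\tau)$ exactly. By (16), $y$ moves along a straight line to $E(\alpha_{s+1})+o(1)$, as the next stage requires. The last wait lasts $\Delta-o(1)$, with all inputs equal to $g+c_n|g|+h+o(1)$. This proves (17) for $j+1$.

*Admissibility.* Throughout the period, $|\bar q_i-g|\le h+o(1)$. By the description above, for large $\Lambda$ each pair $(u_l,q_l)$ stays within an absolute multiple of $h$ of some pair $(g+\alpha,g+\alpha')$ with
$$0\le\alpha\le c_n|g|,\qquad-\frac\alpha{n-1}\le\alpha'\le\alpha.$$
For such a pair,
$$\alpha'+c|g+\alpha'|\ge c|g|-\frac{2\alpha}{n-1}\ge\alpha.$$
Hence $|u_l-q_l|\le c|q_l|+O(h)$ with an absolute constant. So (3) holds on $[0,T]$, provided $h$ was chosen small compared with $\min_{[0,T]}\beta$. At time $T$ all agents trigger, and afterwards they trigger when (3) becomes an equality.

*The weight.* By (16), on $[0,T]$ the states within a group differ by $o(1)$. So all states at time $T$ exceed $-\nu_o-2\zeta$, and (6) gives $x_\infty\ge-\nu_o-3\zeta$. If the group of $o$ has total weight $W$, then (6) at time zero gives $x_\infty\le-W+2\zeta$ for large $\Lambda$. Thus $W\le\nu_o+5\zeta$. ∎

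## V. Examples

In this section Theorem 2 is applied to a star and to a directed ring. Put $r_n=(1+c_n)/(1-c_n)$, which increases to $r$ as $n\to\infty$.

**Theorem 3.** Suppose that $\beta>0$. For all $n,k\ge2$ there are a connected undirected graph with $m=nk$ agents, an initial state and an admissible schedule for which some agent has
$$\nu_i\le\Big(\frac{n(1+r_n)}m\Big)^{r_n}.$$

**Proof.** We build a star with centre $o$ one leaf at a time, starting from $z(0)=\mathbf 1_o$. Suppose that on a star with $j$ agents some gains give $z(T)<b\mathbf 1$. Attach a new leaf by a very weak link. By continuity, at time $T$ the old states are still below $b$, and the new state is below any prescribed $\zeta>0$.

From time $T$ on, give the old agents the gain $1+c_n$ and the new one the gain $1-c_n$. Then $\sum_iz_i/\theta_i$ is conserved, so the consensus value is below $(jb+r_n\zeta)/(j+r_n)$. By induction, on a star with $k$ agents, $\nu_o$ can be made smaller than any number exceeding
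$$\prod_{j=1}^{k-1}\frac j{j+r_n}\le\prod_{j=1}^{k-1}\Big(\frac{j+r_n}{j+1+r_n}\Big)^{r_n}<\Big(\frac{1+r_n}k\Big)^{r_n}.$$
Now apply Theorem 2. ∎

For instance, take $c=3/4$, $n=5$ and $k=7$, so that $r_n=3$ and the first product is $1/84$. The central group of five agents has weight $1/7$ under (1), and at least $1/43$ under any constant gains in $[1-c,1+c]$. With suitable link weights, an admissible schedule brings its weight below $1/83$.

**Corollary 3.** Fix $\beta>0$. Let $\gamma^*(c)$ be the least exponent such that $\nu_i\ge m^{-\gamma^*(c)}$ for all connected undirected graphs, all agents, all initial states and all admissible schedules. Then
$$r\le\gamma^*(c)\le(2+C)r,\qquad\lim_{c\to0}\gamma^*(c)=1,\qquad\lim_{c\to1}(1-c)\gamma^*(c)=2.$$

**Proof.** For the lower bound, let $k\to\infty$ and then $n\to\infty$ in Theorem 3. For the upper bound, take $\delta=1$ in (15). Finally, $\sqrt{r-1}/r\to0$ in both limits, so (15) gives $\limsup\gamma^*/r\le1+\delta$ for every $\delta\in(0,1]$. ∎

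The second example shows that detailed balance cannot be replaced by balance.

**Theorem 4.** Suppose that $\beta>0$. For every even $m\ge6$ there are a strongly connected balanced directed graph with $m$ agents, an initial state and an admissible schedule for which some agent has
$$\nu_i\le\frac{22}c\,e^{-cm/16}.$$

**Proof.** Take the directed ring with $k=m/2$ agents, so that $(Lz)_i=z_i-z_{i-1}$. Put
$$b=1-\frac c4,\qquad\omega=\frac{1/b-b}2,\qquad\kappa=\frac{(1-b)^2}{2b}.$$
Let $s_i(t)\in(-k/2,k/2]$ represent $i-\omega t/\log(1/b)$ modulo $k$, and put $W_i=b^{-|s_i|}$. Give agent $i$ the gain $1/b$ when $s_i\ge1$, and the gain $b$ otherwise. Both values lie in $[1-c_2,1+c_2]$, because $c_2=c/3$.

We always have $W_{i-1}\le b^{-|s_i-1|}$. So, for almost every $t$,
$$\dot W_i+\theta_i(LW)_i\ge\begin{cases}(1/b-1-\omega)W_i=\kappa W_i,&s_i\ge1,\\(b-1+\omega)W_i=\kappa W_i,&s_i<0,\\(b-1-\omega)W_i\ge\kappa W_i-2\omega/b,&0\le s_i<1.\end{cases}$$

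The identity $\nu(s)^\top=\nu(t)^\top\Phi(t,s)$ gives $\dot\nu^\top=\nu^\top\Theta L$. Hence $V(t)=\nu(t)^\top W(t)$ satisfies $\dot V\ge\kappa V-2\omega/b$. Since $V$ is bounded,
$$V(0)\le\frac{2\omega}{b\kappa}=\frac{2(1+b)}{b(1-b)}\le\frac{56}{3c}.$$
Some agent has $|s_i(0)|\ge(k-1)/2$, and its weight is at most
$$\frac{56}{3c}\,b^{(k-1)/2}<\frac{22}c\,e^{-cm/16}.$$
Apply Theorem 2 with $n=2$. ∎

**Remark 2.** Theorem 1 covers every admissible schedule, including the one that triggers exactly at the threshold. The examples use early triggers and link weights of very different sizes. They do not show that triggering exactly at the threshold is equally harmful.

## VI. Conclusions

This paper studied how much influence an agent retains in pull-based event-triggered consensus with a relative threshold $c<1$. On every connected undirected graph, each weight is at least a power of $1/m$ that depends only on $c$. When the tolerance is positive and early triggers are allowed, the best exponent is of order $(1+c)/(1-c)$, and it is asymptotic to this value at both ends of the range of $c$. Under the same schedules, a weight can be exponentially small on a balanced directed graph. The constant in (15) has not been optimized, and we do not know whether the best exponent equals $(1+c)/(1-c)$ for every $c$.
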